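# Piecewise Low-Degree Calibration and the Time Complexity of Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is trained once and then post-processed to compete with a hypothesis class under every loss in a large family. With binary labels, omnipredictors for all convex Lipschitz losses can be learned in polynomial time from a weak learner. With real-valued labels, polynomially many samples still suffice, but the fastest known algorithm with error $\epsilon$ takes time $\exp(\tilde O(\epsilon^{-2/3}))$. *How much computation does omniprediction need once labels are not binary?*

We answer this question for losses that are convex in a scalar action, up to logarithmic factors in the exponent. For convex Lipschitz regression losses, the complexity is $\exp(\tilde\Theta(\epsilon^{-1/3}))$. Without convexity in the label it is $\exp(\tilde\Theta(\epsilon^{-1/2}))$, and with $K$ classes it is $\exp(\tilde\Theta(\min\{K,1/\epsilon\}))$. Our algorithm conditions on a coarse sketch of the forecast and tests the remaining detail with low-degree polynomials. Our lower bounds are unconditional for statistical query algorithms. They hold for all algorithms if learning parity with noise needs nearly exponential time, and polynomial hardness of that problem already rules out polynomial time.

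## 1 Introduction

The users of a regression model often disagree about the cost of an error. One wants a mean, another a high quantile, and a third an estimate that resists outliers. Training for one loss can discard the information that the others need. *Omniprediction* [GKR+22] asks for a single predictor that serves them all. Each user treats the prediction as the distribution of the label and chooses an action accordingly. That action should be nearly as good, under the user's own loss, as the best hypothesis in a class $\mathcal C$.

For binary labels, this guarantee is cheap. Given a weak agnostic learner, error $\epsilon$ can be reached in time $\mathrm{poly}(1/\epsilon)$ for all convex Lipschitz losses at once [GKR+22, GHK+23, OKK25]. A forecast is a single number, so one can afford to calibrate at each of its values.

A forecast of a real-valued label is a whole distribution. Discretizing the label and calibrating at every forecast costs $\exp(\tilde O(1/\epsilon))$. Gopalan, Okoroafor, Raghavendra, Shetty, and Singhal [GOR+24] reduced this to $\exp(\tilde O(\epsilon^{-2/3}))$ for convex Lipschitz losses by predicting a few linear statistics of the label. They also showed that their number of statistics is essentially optimal. Other algorithms are efficient for an explicit finite list of losses [NRRX23, LRS25]. Applied to a net of all Lipschitz losses, they use polynomially many samples and exponential time.

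To our knowledge, no computational lower bound explains this gap. Some calibration conditions that imply omniprediction are hard to audit [GHR24], but an omnipredictor need not satisfy them, and a learner need not audit them. This leaves the following question.

> *Can omnipredictors for regression be learned in polynomial time, and if not, what is the right exponent?*

## 2 Overview of Contributions

Throughout, actions lie in $[0,1]$, and losses are bounded, convex and Lipschitz in the action. This covers the usual regression losses. It also covers every decision between two options, with the action read as a probability. We make three contributions.

1. We define *piecewise low-degree calibration*. It groups forecasts into coarse cells and uses polynomial weight functions within each cell.
2. We show that this notion, together with multiaccuracy, yields omniprediction. Balancing the number of cells against the degree gives faster algorithms.
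3. We prove matching lower bounds. They concern omniprediction itself, and make no calibration demand on the learner.

**Organization of manuscript.** The rest of this section gives the intuition, informal statements, and related work. Section 3 contains the definitions. Section 4 derives omniprediction from calibration, and Section 5 gives the algorithm. Section 6 proves the lower bounds.

### 2.1 Towards Cheaper Calibration

Consider a user with two options, whose losses differ by $g(y)$. Given a forecast $q$, the user acts on the sign of $t=\mathbf E_{y\sim q}[g(y)]$. The usual proof of omniprediction needs the forecast to be unbiased when weighted by this decision.

One way to arrange this is to partition forecasts so finely that every such $t$ is constant on each cell, up to $\epsilon$. Another is to let the user randomize, with a probability that is a polynomial in $t$. Degree about $1/\epsilon$ then suffices.

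The two approaches combine well. If a cell determines $t$ up to $\delta$, the polynomial only has to work on an interval of length $O(\delta)$, so degree about $\delta/\epsilon$ is enough. For convex Lipschitz losses, $\exp(\tilde O(\delta^{-1/2}))$ cells achieve radius $\delta$. The number of tests is then exponential in $\tilde O(\delta^{-1/2}+\delta/\epsilon)$, and $\delta=\epsilon^{2/3}$ gives the exponent $\epsilon^{-1/3}$. Convexity in the action reduces a choice from $[0,1]$ to logarithmically many such comparisons.

### 2.2 Faster Omnipredictors

**Theorem 1 (Informal).** *Given a weak agnostic learner for thresholds of $\mathcal C$, an $\epsilon$-omnipredictor can be learned in time $\exp(\tilde O(N))$, with $N$ as follows.*

| Labels | Dependence of the loss on the label | Earlier $N$ | New $N$ |
|---|---|---|---|
| $[0,1]$ | convex and Lipschitz | $\epsilon^{-2/3}$ [GOR+24] | $\epsilon^{-1/3}$ |
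| $[0,1]$ | Lipschitz | $\epsilon^{-1}$ [GKR+22] | $\epsilon^{-1/2}$ |
| $K$ classes | arbitrary | $K$ [GKR+22] | $\min\{K,1/\epsilon\}$ |

Tildes hide powers of $\log(1/\epsilon)$ and $\log K$. Both the predictor and its post-processing are deterministic.

### 2.3 Hardness from Noisy Parities

**Theorem 2 (Informal).** *In each row, statistical query algorithms have complexity $\exp(\tilde\Omega(N))$ for the new value of $N$, even when $\mathcal C$ is a short explicit list. The same time bound holds for all algorithms if learning parity with noise in dimension $m$ needs time $2^{m/\mathrm{polylog}(m)}$. In the first row, the bound already holds for convex Lipschitz functions of the residual $y-a$.*

We build a distribution on which the hypotheses force the forecast to display a string $u$. The label also has a bias given by a hidden parity of $u$. Unless the forecast reacts to this bias, some user does worse by following it than by taking a constant action.

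The difficulty is that a learner can blur its forecast of $u$. Blurring is cheap when few inputs lie near a decision boundary. We therefore make the forecast display the binary digits of random projections of $u$ as well. Each digit takes only two values, so we can place a boundary next to a constant fraction of the inputs. This makes blurring expensive enough to match all three upper bounds.

### 2.4 Discussion and Related Works

Calibration against monomial weights, and the boosting algorithm for general weight classes, are due to Gopalan, Kim, Singhal, and Zhao [GKSZ22], building on [HKRR18]. Our derivation of omniprediction follows the loss outcome indistinguishability argument of [GHK+23]. Weighting by a user's decision is the idea of decision calibration [ZKS+21], and approximate best responses appear in [RS24].

Gopalan, Hu, and Rothblum [GHR24] use polynomial approximation to achieve projected smooth calibration in time $K^{O(1/\epsilon)}$. Our multi-class upper bound is close to theirs in method. The additional steps here are localization to cells and the treatment of continuous actions. The size of our sketch for convex losses reflects the classical entropy bound for convex functions [Bro76]. Recent work on multi-class omniprediction studies its sample complexity [HTY26, MC26]. Our lower bounds apply to families whose sample complexity is polynomial.

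The use of majority thresholds to detect noisy parities comes from the hardness of agnostic halfspace learning [KKMS08]. We also use the statistical query argument of [BFJ+94] and the randomized Hadamard transform [AC09].

Our results have three limits. The algorithm needs convexity in a scalar action, whereas [GOR+24] needs convexity only in the label. It uses an approximate best response, although the lower bounds cover exact best responses too. Finally, its sample bound is as large as its time bound, and we do not know whether the optimal time can be achieved with polynomially many samples.

## 3 Defining Piecewise Low-Degree Calibration

**Notation.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, and write $(\mathbf x,\mathbf y)\sim\mathcal D$. Let $\Delta(\mathcal Y)$ be the set of finitely supported distributions on $\mathcal Y$. A predictor is a map $f:\mathcal X\to\Delta(\mathcal Y)$, and hypotheses in $\mathcal C$ map $\mathcal X$ to $[0,1]$. For a finitely supported measure $q$, put $\ell(a,q)=\sum_y q_y\,\ell(a,y)$. We count arithmetic operations at unit cost and assume $\epsilon\le 1/2$.

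### 3.1 Losses and Omnipredictors

A *loss* is a function $\ell:[0,1]\times\mathcal Y\to[-1,1]$ that is convex and 1-Lipschitz in its first argument. We consider four families.

- $\mathcal L_K$ contains all losses with $\mathcal Y=[K]$.
- $\mathcal L_{\rm lip}$ contains the losses with $\mathcal Y=[0,1]$ that are 1-Lipschitz in $y$.
- $\mathcal L_{\rm cvx}\subseteq\mathcal L_{\rm lip}$ contains those that are also convex in $y$.
- $\mathcal L_{\rm res}\subseteq\mathcal L_{\rm cvx}$ contains the losses $\phi(y-a)$, where $\phi\ge0$ is convex and 1-Lipschitz on $[-1,1]$ and $\phi(0)=0$.

**Definition 3.1.** An *$\epsilon$-response rule* for $\ell$ is a map $\kappa:\Delta(\mathcal Y)\to[0,1]$ with
$$\ell(\kappa(q),q)\le\min_a\ell(a,q)+\epsilon\quad\text{for every }q.$$
A predictor $f$ is an *$(\mathcal L,\mathcal C,\epsilon)$-omnipredictor* if every $\ell\in\mathcal L$ has an $\epsilon$-response rule $\kappa$ with
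$$\mathbf E[\ell(\kappa(f(\mathbf x)),\mathbf y)]\le\inf_{c\in\mathcal C}\mathbf E[\ell(c(\mathbf x),\mathbf y)]+\epsilon.$$

The condition on $\kappa$ says that it works whenever the forecast is correct. Some such condition is necessary. Otherwise $f(x)$ could encode $x$ and the training set, and leave all the learning to $\kappa$. The rules we construct depend only on $\ell$, its family, and $\epsilon$. Our lower bounds allow them to depend on $\mathcal D$ too.

### 3.2 Calibration on the Cells of a Sketch

In regression, rounding labels to a grid of $O(1/\epsilon)$ points changes each loss by at most $\epsilon$. Until Section 6, we therefore assume that labels and forecasts are supported on a fixed set of $K$ points. We denote the set of such forecasts by $\Delta_K$. The residual of $f$ at label $j$ is $\mathbf r_j=\mathbb 1[\mathbf y=j]-f_j(\mathbf x)$.

**Definition 3.2.** A *sketch* for $\mathcal L$ of size $\Gamma$ and radius $\delta$ is a map $q\mapsto\tilde q$ from $\Delta_K$ to a set of at most $\Gamma$ finitely supported measures, such that
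$$|\ell(a,q)-\ell(a,\tilde q)|\le\delta\quad\text{for all }\ell\in\mathcal L,\ a\in[0,1],\ q\in\Delta_K.$$
Its *cells* are its level sets.

**Definition 3.3.** Fix a sketch. Let $\mathcal W_k$ consist of the functions $\mathbb 1[q\in P]\cdot M(q)$, where $P$ is a cell and $M$ is a monomial of degree at most $k$. A predictor is *piecewise degree-$k$ calibrated with error $\alpha$* if
$$|\mathbf E[w(f(\mathbf x))\,\mathbf r_j]|\le\alpha\quad\text{for all }w\in\mathcal W_k\text{ and all }j.$$
It is *$\alpha'$-multiaccurate* if
$$|\mathbf E[\mathbb 1[c(\mathbf x)\ge\theta]\,\mathbf r_j]|\le\alpha'\quad\text{for all }c\in\mathcal C,\ \theta\in[0,1]\text{ and all }j.$$

With one cell, this is low-degree calibration. With degree zero, it is calibration on a partition.

### 3.3 Small Sketches for Regression

**Lemma 3.4.** *For each integer $N\ge1$, there is an efficiently computable sketch of size $(N^3+1)^{4N}$. Its radius is $5/N$ for $\mathcal L_{\rm lip}$ and $5/N^2$ for $\mathcal L_{\rm cvx}$.*

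*Proof.* Sweep through the mass of $q$ from left to right, splitting atoms when needed. Start a new piece whenever the cumulative mass or the position passes a multiple of $1/N$. This gives at most $2N$ pieces. Piece $i$ has mass $p_i\le1/N$ and lies in an interval $[l_i,r_i]$ of length at most $1/N$, with $r_i\le l_{i+1}$. Replace each piece by an atom of the same mass at its mean.

Let $g=\ell(a,\cdot)$. If $g$ is 1-Lipschitz, its integral changes by at most $1/N$.

Suppose $g$ is also convex. Let $V_i$ be the increase of its slope inside $(l_i,r_i)$, so that $\sum_iV_i\le2$. On $[l_i,r_i]$, the function $g$ is an affine function plus a remainder with values in $[0,V_i/N]$. The replacement preserves the integral of the affine part. The total change is thus at most $\sum_ip_iV_i/N\le2/N^2$.

Finally, round all masses and positions down to multiples of $N^{-3}$. This changes the integral by at most $(2N+1)N^{-3}\le3/N^2$ and gives the stated size. ∎

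## 4 Omniprediction from Piecewise Low-Degree Calibration

**Theorem 4.1.** *Fix a sketch for $\mathcal L$ of size $\Gamma$ and radius $\delta\in[\epsilon,5]$. There are*
$$k=O\big((\delta/\epsilon)\log^3(1/\epsilon)\big)\qquad\text{and}\qquad\alpha=\Gamma^{-1}(\epsilon/K)^{O(k)}$$
*with the following property. If $f$ is piecewise degree-$k$ calibrated with error $\alpha$ and is $(\epsilon/K)$-multiaccurate, then it is an $(\mathcal L,\mathcal C,5\epsilon)$-omnipredictor.*

The proof constructs a randomized response whose probabilities are polynomials on each cell. We start with a standard approximation to the sign function, as in [DGJ+10]. We use Jackson's theorem: an $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/D)$ of a polynomial of degree $D$.

**Lemma 4.2.** *For $\eta\in(0,1)$, there is a polynomial $\sigma:[-1,1]\to[0,1]$ of degree $D=O(\eta^{-1}\log(2/\eta))$ such that*
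$$|t|\cdot\big|\sigma(t)-\mathbb 1[t>0]\big|\le\eta\quad\text{for }t\in[-1,1].$$
*Its coefficients have absolute sum $2^{O(D)}$.*

*Proof.* Clip $\frac12+\frac t{4\eta}$ to $[\frac14,\frac34]$, and approximate the result within $\frac18$ by a polynomial $p$ of degree $O(1/\eta)$. Let $\sigma(t)$ be the probability that a majority of $O(\log(2/\eta))$ independent coins of bias $p(t)$ land heads. For $|t|\ge\eta$, Hoeffding's inequality gives $|\sigma(t)-\mathbb 1[t>0]|\le\eta$. For $|t|<\eta$, the claim is immediate.

The Chebyshev coefficients of $\sigma$ have magnitude at most 2. The $i$th Chebyshev polynomial has absolute coefficient sum at most $3^i$, which proves the last claim. ∎

**Lemma 4.3.** *For each $\ell\in\mathcal L$, there is a randomized action $\mathbf a(q)$ with the following properties.*

1. *For every $q\in\Delta_K$, we have $\mathbf E[\ell(\mathbf a(q),q)]\le\min_a\ell(a,q)+2\epsilon$.*
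2. *For every label $j$, the function $W_j(q)=\mathbf E[\ell(\mathbf a(q),j)]$ agrees on each cell with a polynomial. This polynomial has degree at most $k=O((\delta/\epsilon)\log^3(1/\epsilon))$ and absolute coefficient sum at most $B=(K/\epsilon)^{O(k)}$.*

*Proof.* We run $R=\lceil\log_{3/2}(1/\epsilon)\rceil$ steps of ternary search, starting from $[0,1]$. Take $\sigma$ from Lemma 4.2 with $\eta=\epsilon/(4\delta R)$. In each step, let $a_1<a_2$ trisect the current interval, and set
$$t=\ell(a_1,q)-\ell(a_2,q),\qquad\tilde t=\ell(a_1,\tilde q)-\ell(a_2,\tilde q).$$
Then $|t-\tilde t|\le2\delta$.

- If $|\tilde t|>2\delta$, then $t$ and $\tilde t$ have the same sign. Discard the left third if $\tilde t>0$, and the right third otherwise.
- If $|\tilde t|\le2\delta$, then $|t|\le4\delta$. Discard the left third with probability $\sigma(t/4\delta)$, and the right third otherwise.

Output the left endpoint of the final interval.

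By convexity, every $a$ in the left third satisfies $\ell(a,q)\ge\ell(a_1,q)-\max(-t,0)$. Discarding that third therefore raises the minimum over the interval by at most $\max(-t,0)$. Discarding the right third raises it by at most $\max(t,0)$. The expected increase per step is at most $4\delta\eta=\epsilon/R$. The final interval has length at most $\epsilon$, so the first property follows.

On a fixed cell, every $\tilde t$ in the search tree is constant. Each branching probability is then a constant, $\sigma(t/4\delta)$, or $1-\sigma(t/4\delta)$. Here $t/4\delta$ is a linear form in $q$ with absolute coefficient sum at most $K/\epsilon$. The probability of each of the $2^R$ leaves is a product of $R$ branching probabilities. This gives the second property with $k=RD$. ∎

*Proof of Theorem 4.1.* Set $\alpha=\epsilon/(\Gamma KB)$ and $\kappa(q)=\mathbf E[\mathbf a(q)]$. By convexity, $\kappa$ is a $2\epsilon$-response rule. (Outside $\Delta_K$, where it is never used, let it be an exact minimizer.) For any $c\in\mathcal C$,
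$$\begin{aligned}
\mathbf E[\ell(\kappa(f(\mathbf x)),\mathbf y)]
&\le\mathbf E[W_{\mathbf y}(f(\mathbf x))]\\
&\le\mathbf E\Big[\sum_jf_j(\mathbf x)W_j(f(\mathbf x))\Big]+\Gamma KB\alpha\\
&\le\mathbf E[\ell(c(\mathbf x),f(\mathbf x))]+3\epsilon.
\end{aligned}$$
The first line uses convexity. The second uses calibration and property 2, and the third uses property 1.

It remains to replace the forecast by the label. We have
$$\ell(c(x),j)=\ell(0,j)+\int_0^1\mathbb 1[c(x)\ge\theta]\,\partial_a\ell(\theta,j)\,d\theta,$$
where $|\ell|\le1$ and $|\partial_a\ell|\le1$. Multiaccuracy, including the case $\theta=0$, gives
$$\Big|\sum_j\mathbf E[\ell(c(\mathbf x),j)\,\mathbf r_j]\Big|\le2\epsilon.\qquad∎$$

The search tree has $\mathrm{poly}(1/\epsilon)$ leaves, so $\kappa$ can be evaluated in time $\mathrm{poly}(K/\epsilon)$ from values of $\ell$.

## 5 The Complexity of Learning Omnipredictors

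### 5.1 Learning Calibrated and Multiaccurate Predictors

A *weak agnostic learner* with accuracy $\alpha'$ receives samples $(\mathbf x,\mathbf z)$ with $|\mathbf z|\le1$. With high probability, it does one of two things. Either it returns $h:\mathcal X\to[-1,1]$ with $\mathbf E[h(\mathbf x)\mathbf z]\ge\alpha'/2$, or it correctly reports that $|\mathbf E[\mathbb 1[c(\mathbf x)\ge\theta]\,\mathbf z]|\le\alpha'$ for all $c\in\mathcal C$ and $\theta\in[0,1]$.

We use the weighted boosting procedure of [GKSZ22], with separate step sizes for the two kinds of tests.

> **Algorithm 1.** The input is a finite class $\mathcal W$ of weights $\Delta_K\to[-1,1]$ and accuracies $\alpha,\alpha'$. Start with the uniform forecast and repeat the following, using fresh samples each time.
>
> 1. Estimate every $\mathbf E[w(f(\mathbf x))\mathbf r_j]$ within $\alpha/4$. If some estimate exceeds $3\alpha/4$ in magnitude, let $h=\pm w\circ f$ have the matching sign, set $\gamma=\alpha/2$, and go to step 3.
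> 2. Run the weak learner on $(\mathbf x,\mathbf r_j)$ for each $j$. If some call returns $h$, set $\gamma=\alpha'/2$. Otherwise output $f$.
> 3. Replace $f(x)$ by the Euclidean projection of $f(x)+\gamma h(x)e_j$ onto $\Delta_K$.

**Lemma 5.1.** *Suppose all estimates and weak learner calls succeed. Then Algorithm 1 makes at most $8/\alpha^2+8/\alpha'^2$ updates and $O(K/\alpha'^2)$ weak learner calls. Its output is $\alpha'$-multiaccurate and has calibration error at most $\alpha$ for each $w\in\mathcal W$.*

*Proof.* The guarantees follow from the stopping condition. The potential $\mathbf E\|e_{\mathbf y}-f(\mathbf x)\|_2^2$ lies in $[0,2]$. Each update has $\mathbf E[h(\mathbf x)\mathbf r_j]\ge\gamma$, and projection does not increase the distance to $e_{\mathbf y}$. Each update therefore lowers the potential by at least $2\gamma^2-\gamma^2=\gamma^2$. Every execution of step 2 but the last causes an update with $\gamma=\alpha'/2$. ∎

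### 5.2 Comparing the Running Time Across Loss Families

**Theorem 5.2 (Formal restatement of Theorem 1).** *An $(\mathcal L,\mathcal C,\epsilon)$-omnipredictor can be learned with probability $0.9$ using $\mathrm{poly}(K/\epsilon)$ weak learner calls of accuracy $\Omega(\epsilon/K)$, where $K=O(1/\epsilon)$ in regression. Up to a factor polynomial in the cost of the weak learner, the time to learn and evaluate it is*
$$\begin{array}{ll}
\exp\big(O(\epsilon^{-1/3}\log^4(1/\epsilon))\big)&\text{for }\mathcal L_{\rm cvx}\text{ and }\mathcal L_{\rm res},\\[2pt]
\exp\big(O(\epsilon^{-1/2}\log^4(1/\epsilon))\big)&\text{for }\mathcal L_{\rm lip},\\[2pt]
\exp\big(O(\min\{K,1/\epsilon\}\log^4(K/\epsilon))\big)&\text{for }\mathcal L_K.
\end{array}$$

*Proof.* Run Algorithm 1 with $\mathcal W_k$ and the parameters of Theorem 4.1. There are at most $\Gamma(K+1)^k$ weights. By Lemma 5.1, Hoeffding's inequality, and a union bound, the cost is $\mathrm{poly}(\Gamma)\cdot(K/\epsilon)^{O(k)}$.

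For $\mathcal L_{\rm cvx}$, use Lemma 3.4 with $N=\lceil\epsilon^{-1/3}\rceil$ and $\delta=5\epsilon^{2/3}$. For $\mathcal L_{\rm lip}$, use $N=\lceil\epsilon^{-1/2}\rceil$ and $\delta=5\epsilon^{1/2}$.

For $\mathcal L_K$, use the better of two sketches. The constant sketch $\tilde q=0$ has $\Gamma=\delta=1$. Rounding each coordinate down to a multiple of $\epsilon/K$ has $\delta=\epsilon$ and $\Gamma\le(K/\epsilon+1)^K$. Finally, rescale $\epsilon$ by a constant. ∎

If $\mathcal C$ is a finite list, we can round its values to multiples of $\epsilon$ and implement the weak learner by testing every threshold. The whole procedure is then a statistical query algorithm.

For comparison, we record that few samples suffice when time is unrestricted. This is the usual net argument (compare [RS24, LRS25]).

**Proposition 5.3.** *For finite $\mathcal C$, each of the four families can be omnipredicted from $\mathrm{poly}(K,1/\epsilon,\log|\mathcal C|)$ samples.*

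*Proof.* Restrict $\ell$ to an $\epsilon$-grid of actions and round its values toward zero to multiples of $\epsilon$. There are $\exp(\tilde O(K/\epsilon))$ resulting tables $\ell'$. A minimizer $\kappa(q)$ of $\ell'(\cdot,q)$ is a $3\epsilon$-response rule for $\ell$.

Run Algorithm 1 with the weights $q\mapsto\ell'(\kappa(q),j)$ and with $\alpha=\alpha'=\epsilon/K$. Its sample size depends only logarithmically on the number of weights. The chain of inequalities in the proof of Theorem 4.1 gives error $O(\epsilon)$. ∎

## 6 The Hardness of Omniprediction

For $S\subseteq[m]$, write $\chi_S(u)=\prod_{i\in S}u_i$. In *learning parity with noise* (LPN), an algorithm receives independent pairs $(u,b)$ with $u$ uniform in $\{\pm1\}^m$ and $b\in\{\pm1\}$. It must distinguish two cases.

- In the *null* case, $\mathbf E[b\mid u]=0$.
- In the *planted* case, $\mathbf E[b\mid u]=\chi_S(u)/2$ for a uniformly random $S$, fixed across samples.

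The best known running time is $2^{O(m/\log m)}$ [BKW03]. A *statistical query* returns the expectation of a chosen $[-1,1]$-valued function of $(\mathbf x,\mathbf y)$, up to an additive tolerance.

**Theorem 6.1 (Formal restatement of Theorem 2).** *Let $(\mathcal L,s)$ be $(\mathcal L_K,1)$, $(\mathcal L_{\rm lip},2)$, or $(\mathcal L_{\rm res},3)$. For every sufficiently large $m\equiv1\pmod4$, there are $n=\Theta(m\log m)$, an explicit class $\mathcal C$ of $O(n)$ hypotheses on $\{\pm1\}^n$, and*
$$\epsilon_m=\Theta(n^{-s}\log^{-5}m)$$
*for which the following holds. In the case of $\mathcal L_K$, assume $K\ge3n+3$. Suppose a learner outputs an $(\mathcal L,\mathcal C,\epsilon_m)$-omnipredictor with probability $0.9$ on every distribution.*

1. *If it is a statistical query algorithm, it makes more than $2^{m/4}$ queries or uses tolerance below $2^{-m/4}$.*
2. *If the learner and its output run in time $T$, then LPN in dimension $m$ can be decided with advantage $1/2$ in time $T\cdot\mathrm{poly}(m)$.*

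Given $\epsilon$ and $K$, take the largest admissible $m$ with $\epsilon_m\ge\epsilon$. Then $m=\tilde\Omega(\min\{K,1/\epsilon\})$, $\tilde\Omega(\epsilon^{-1/2})$, and $\tilde\Omega(\epsilon^{-1/3})$ in the three cases. These exponents match Theorem 5.2.

### 6.1 The Hard Distributions

**Projections.** Draw $A_1,\dots,A_{C_0m}$ uniformly from $\{\pm1\}^m$, where $C_0$ is a large constant. With probability at least $0.99$,
$$\text{for every }d\in\mathbb R^m,\text{ at least }1/8\text{ of the indices }r\text{ have }|\langle A_r,d\rangle|\ge\|d\|_2/2.\tag{1}$$
Indeed, a random row satisfies the inequality with probability at least $3/16$, by the Paley–Zygmund inequality. These events are unions of two halfspaces, so they form a class of VC dimension $O(m)$. Uniform convergence gives (1).

**Digits.** Choose $J$ with $\sqrt m\ln m\le2^J<2\sqrt m\ln m$. For $u\in\{\pm1\}^m$, each $\langle A_r,u\rangle$ is odd. If its magnitude is below $2^J$, it has a unique expansion
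$$\langle A_r,u\rangle=\sum_{i=0}^{J-1}2^iz_{r,i},\qquad z_{r,i}\in\{\pm1\}.\tag{2}$$
Let $n'$ be the least power of two that is at least $C_0mJ$. Pad the digits with ones to get $z(u)\in\{\pm1\}^{n'}$, and set $n=m+n'$.

**Encoding.** Let $H$ be an $n'\times n'$ Hadamard matrix whose columns have been multiplied by independent random signs. Put $Z=\lceil\sqrt{n'}\ln m\rceil$. Call $u$ *good* if all the expansions (2) exist and $\|Hz(u)\|_\infty\le Z$.

By Hoeffding's inequality, a uniform $u$ fails to be good with probability $O(n)\exp(-\frac12\ln^2m)=o(1)$ over $u$ and $H$. So with probability at least $0.98$, condition (1) holds and at least half of all $u$ are good. Fix such $A$ and $H$. For good $u$, define
$$x=(u,z(u))\in\{\pm1\}^n,\qquad(v_1,\dots,v_n)=\big(u,\;Hz(u)/Z\big)\in[-1,1]^n.$$

**Labels.** Draw an LPN sample $(u,b)$ conditioned on $u$ being good, and let $K_0=3n+3$. Generate an index $\mathbf j\in[K_0]$ as follows.

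1. Choose $i=0$ with probability $1/2$, and otherwise choose $i$ uniformly from $[n]$.
2. Draw a sign with mean $b$ if $i=0$, and with mean $v_i$ otherwise.
3. If the sign is positive, output $3i+2$. Otherwise output $3i+1$ or $3i+3$ with equal probability.

The label is $\mathbf j$ in the multi-class case and $\mathbf j/K_0$ in regression. Call the resulting distributions $\mathcal D_{\rm null}$ and $\mathcal D_S$. They have the same marginal on $x$.

For $0\le i\le n$, define $\psi_i:\mathbb Z\to\mathbb R$ to be $2n$ at $3i+2$, to be $-2n$ at $3i+1$ and $3i+3$, and to be zero elsewhere. Write $\psi=(\psi_0,\dots,\psi_n)$. Then
$$v^*(x):=\mathbf E[\psi(\mathbf j)\mid x]=\big(n\,\mathbf E[b\mid u],\,v_1,\dots,v_n\big),\qquad\mathbf E[\mathbf j\mid x]=\bar\jmath:=2+\tfrac34(n+1).$$
Since $n\equiv1\pmod4$, the number $j_0=\bar\jmath-\frac12$ is an integer. Let $\mathcal C_0$ consist of the constants $0$ and $1$ and the literals $(1\pm x_i)/2$.

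### 6.2 From Omnipredictors to Scores

We treat the three loss families through a common definition. A *test* is a pair $(w,\theta)\in[-1,1]^{n+1}\times[-n,n]$. A *score* is a map
$$(x,\omega)\mapsto(\beta,\hat v)\in\mathbb R\times\mathbb R^{n+1},$$
where $\omega$ is uniform in $[0,1]$ and independent of everything else. The true and predicted values of a test are
$$F^*=\theta+\langle w,v^*\rangle,\qquad\hat F=\beta+\theta+\langle w,\hat v\rangle.$$

**Definition 6.2.** A score is *$\tau$-valid* if every test has a response $a(x,\omega)\in[0,1]$ such that
$$\mathbf E_\omega\Big[|\hat F|\cdot\big|a-\mathbb 1[\hat F>0]\big|\Big]\le\tau\quad\text{for every }x,\tag{3}$$
$$\mathbf E[aF^*]\ge\max_{c\in\mathcal C_0}\mathbf E[cF^*]-\tau.\tag{4}$$

**Lemma 6.3.** *In each case of Theorem 6.1, there are $\rho=\Theta(n^{-s})$, an affine image $\mathcal C$ of $\mathcal C_0$, and an efficient conversion from predictors to scores with the following property. On $\mathcal D_{\rm null}$ and on each $\mathcal D_S$, an $(\mathcal L,\mathcal C,\epsilon)$-omnipredictor gives an $(\epsilon/\rho)$-valid score.*

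*Proof.* For a test, put $G_j=\theta+\langle w,\psi(j)\rangle$ for $j\in\mathbb Z$. Then $|G_j|\le3n$, $|G_{j+1}-G_j|\le4n$, and $\mathbf E[G_{\mathbf j}\mid x]=F^*$. Write $h=1/K_0$.

*(Multi-class.)* Take $\rho=1/(3n)$, $\mathcal C=\mathcal C_0$, $\beta=0$, and $\hat v=\mathbf E_{j\sim f(x)}[\psi(j)]$. Use the loss $\ell(a,j)=-\rho aG_j$. The two conditions in Definition 3.1 are then exactly (3) and (4).

*(Lipschitz.)* Interpolate $G$ and $\psi$ linearly between the points $jh$, and argue in the same way. With $\rho=1/(4nK_0)$, the loss is 1-Lipschitz in the label.

*(Residual.)* Let $\phi(0)=0$, and give $\phi$ the slope
$$\lambda_j=\frac{G_j+6n(j-\bar\jmath)}{6nK_0}\quad\text{on }\big((j-j_0-1)h,\ (j-j_0)h\big).$$
These slopes increase with $j$. They are nonpositive to the left of zero, nonnegative to its right, and at most 1 in magnitude on $[-1,1]$. Hence $\phi(y-a)\in\mathcal L_{\rm res}$. Set
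$$\rho=\frac1{6nK_0^2},\qquad\mathcal C=\{(j_0+c)h:c\in\mathcal C_0\},\qquad I=[j_0h,(j_0+1)h].$$

Given $x$, the true expected loss at $(j_0+\omega)h\in I$ equals a term independent of $\omega$ minus $\rho\omega F^*$. Just to the right of $I$, its slope is $-\mathbf E[\lambda_{\mathbf j-1}\mid x]\ge0$. Just to the left, its slope is $-\mathbf E[\lambda_{\mathbf j+1}\mid x]\le0$. By convexity, clipping the response $\kappa(f(x))$ to $I$ does not increase the true loss. Write the clipped response as $(j_0+\omega_x)h$.

Let $L(\omega)=\ell((j_0+\omega)h,f(x))$. The clipped response lies between the original response and any minimizer of the forecast loss on $I$. Convexity therefore gives $L(\omega_x)\le\min_{[0,1]}L+\epsilon$.

For $y\sim f(x)$, put $j_\omega=\lceil y/h-\omega\rceil$, and define
$$\hat v=\mathbf E[\psi(j_\omega)],\qquad\beta=6n\big(\mathbf E[j_\omega]-\bar\jmath\big).$$
This score does not depend on the test. For almost every $\omega$, we have $L'(\omega)=-\rho\hat F(x,\omega)$. Take $a(x,\omega)=\mathbb 1[\omega<\omega_x]$. Since $L$ is convex,
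$$\int_0^1\big(\max(\hat F,0)-a\hat F\big)\,d\omega=\frac{L(\omega_x)-\min_{[0,1]}L}{\rho}\le\frac\epsilon\rho.$$
This is (3). Since $\mathbf E_\omega[a]=\omega_x$, omniprediction gives (4). ∎

### 6.3 Valid Scores Display the Input

Fix $\tau=\ln^{-5}m$ and $\epsilon_m=\rho\tau$. For a random variable $U$, define the truncated mean
$$\mathsf T(U)=\mathbf E[\min(|U|,m)].$$
It is subadditive, and $\mathsf T(cU)\le c\,\mathsf T(U)$ for $c\ge1$.

**Lemma 6.4.** *Consider a $\tau$-valid score. Let $w\in[-1,1]^{n+1}$ be such that $\langle w,v^*(x)\rangle$ is a function of a single coordinate of $x$ and has magnitude at most $m/2$. Then*
$$\mathsf T(\langle w,\hat v-v^*\rangle)=O(\tau\log m).$$
*Also, $\mathsf T(\beta)=O(\tau\log m)$.*

*Proof.* Let $U=\beta+\langle w,\hat v-v^*\rangle$. Fix $t\in(0,m/2]$, a sign $\varsigma$, and one of the at most two values $\mu$ of $\langle w,v^*\rangle$. Let $E$ be the event that $\langle w,v^*\rangle=\mu$ and $\varsigma U\ge2t$.

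Apply validity to the test $(w,-\mu-\varsigma t)$. The function $\mathbb 1[F^*>0]$ belongs to $\mathcal C_0$, so (4) gives
$$\mathbf E\Big[|F^*|\cdot\big|a-\mathbb 1[F^*>0]\big|\Big]\le\tau.$$
On $E$, the values $F^*$ and $\hat F$ have opposite signs, and both have magnitude at least $t$. Adding the expectation of (3) yields $t\Pr[E]\le2\tau$.

Summing over $\mu$ and $\varsigma$ gives $\Pr[|U|\ge2t]\le8\tau/t$. Integrating this tail gives $\mathsf T(U)=O(\tau\log m)$. The choice $w=0$ bounds $\mathsf T(\beta)$, and subadditivity finishes the proof. ∎

**Lemma 6.5.** *For a $\tau$-valid score, the vector $d=(\hat v_i-u_i)_{i\in[m]}$ satisfies $\mathsf T(\|d\|_2)=O(\tau\log^4m)$.*

*Proof.* Regard $A_r$ as a vector in $\mathbb R^{n+1}$ supported on coordinates $1,\dots,m$. Let $g_{r,i}$ be $Z/n'$ times the column of $H$ for the digit $z_{r,i}$, placed on the last $n'$ coordinates. Since $H^\top H=n'\,\mathrm{Id}$, we have $\langle g_{r,i},v^*\rangle=z_{r,i}$.

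Put $\Lambda=4\ln^2m$, so that $2^JZ/n'\le\Lambda$. The vectors
$$w_{r,i}=\frac{2^ig_{r,i}}\Lambda,\qquad w_r=\frac{A_r-\sum_i2^ig_{r,i}}\Lambda$$
lie in $[-1,1]^{n+1}$. We have $\langle w_{r,i},v^*\rangle=2^iz_{r,i}/\Lambda$, and (2) gives $\langle w_r,v^*\rangle=0$. Lemma 6.4 applies to all of these vectors. Since $A_r=\Lambda(w_r+\sum_iw_{r,i})$,
$$\mathsf T(\langle A_r,d\rangle)\le\Lambda(J+1)\cdot O(\tau\log m)=O(\tau\log^4m).$$
By (1), $\min(\|d\|_2,m)$ is at most 16 times the average over $r$ of $\min(|\langle A_r,d\rangle|,m)$. Taking expectations proves the claim. ∎

### 6.4 Valid Scores Detect the Parity

**Lemma 6.6.** *Let $m$ be sufficiently large. A $\tau$-valid score for $\mathcal D_{\rm null}$ has $\mathsf T(\hat v_0)\le1/40$. A $\tau$-valid score for $\mathcal D_S$, with $S\ne\emptyset$, has $\mathsf T(\hat v_0)\ge1/20$.*

*Proof.* In the null case $v_0^*=0$, and the claim follows from Lemma 6.4 with $w=e_0$.

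In the planted case $v_0^*=n\chi/2$, where $\chi=\chi_S(u)$. Draw independent uniform signs $(\xi_i)_{i\in S}$, independent of the score, and let
$$X=\sum_{i\in S}\xi_iu_i,\qquad\Theta=\{-|S|+1,\,-|S|+3,\,\dots,\,|S|-1\}.$$
The thresholds $t\in\Theta$ lie midway between consecutive values of $X$. Let $o_t=1$ for $t\ge0$ and $o_t=-1$ for $t<0$. Put $I_t=\mathbb 1[o_t(X-t)>0]$.

For fixed $\xi$, the parity $\chi$ is a function of $X$ that changes sign at each threshold. Hence there are signs $\chi_0$ and $s_t$, independent of $u$, with
$$\chi=\chi_0+2\sum_{t\in\Theta}s_tI_t.\tag{5}$$
Here $\chi_0$ is the parity at the unique value of $X$ where all $I_t$ vanish. The product $\chi\chi_0$ is a fixed sign times $\prod_{i\in S}\xi_iu_i$, so $\mathbf E_\xi[\chi\chi_0]=0$.

For each $\xi$ and $t$, consider the test with
$$w=o_t\sum_{i\in S}\xi_ie_i-s_te_0,\qquad\theta=-o_tt.$$
Its true value is $F_t^*=o_t(X-t)-ns_t\chi/2$. Let $a_t$ be its response, and put $\mathcal E=\mathbf E\sum_t|a_t-I_t|$, where the expectation includes $\xi$. We bound $\mathcal E$ from both sides.

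*Lower bound.* Comparison with the constant hypothesis $0$ in (4) gives $\mathbf E[a_tF_t^*]\ge-\tau$. Pointwise,
$$a_tF_t^*\le I_t|X-t|-\tfrac n2s_tI_t\chi+\tfrac n2|a_t-I_t|.$$
The nonzero terms $I_t|X-t|$ are $1,3,5,\dots$, and there are at most $(|X|+1)/2$ of them. Since $\mathbf E[X^2]=|S|$, their sum has expectation at most $\mathbf E[(|X|+1)^2]/4\le m$. By (5),
$$\mathbf E\sum_ts_tI_t\chi=\tfrac12\mathbf E[1-\chi\chi_0]=\tfrac12.$$
Summing over $t$ gives $-m\tau\le m-n/4+n\mathcal E/2$. As $n/m\to\infty$, we conclude that $\mathcal E\ge1/4$.

*Upper bound.* The predicted value $\hat F_t$ differs from $o_t(X-t)$ by at most
$$V=|\beta|+|\hat v_0|+\Big|\sum_{i\in S}\xi_id_i\Big|.$$
The distances $|X-t|$ are odd positive integers, and each occurs at most twice. So at most $4\min(V,m)$ thresholds have $|X-t|\le2V$.

For every other threshold, $\mathbb 1[\hat F_t>0]=I_t$ and $|\hat F_t|\ge|X-t|/2$. For fixed $x$ and $\xi$, condition (3) then gives
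$$\mathbf E_\omega\Big[|a_t-I_t|\cdot\mathbb 1\big[|X-t|>2V\big]\Big]\le\frac{2\tau}{|X-t|}.$$
These bounds sum to $O(\tau\log m)$. Thus $\mathcal E\le4\mathsf T(V)+O(\tau\log m)$.

The signs $\xi$ are independent of $d$, so $\mathbf E_\xi|\sum_{i\in S}\xi_id_i|\le\|d\|_2$. Lemmas 6.4 and 6.5 now yield
$$\tfrac14\le\mathcal E\le4\mathsf T(\hat v_0)+O(\tau\log^4m).$$
The last term is $o(1)$, which proves the claim. ∎

### 6.5 Completing the Lower Bound

*Proof of Theorem 6.1.* By Lemmas 6.3 and 6.6, the quantity $\mathsf T(\hat v_0)$ separates omnipredictors for $\mathcal D_{\rm null}$ from omnipredictors for $\mathcal D_S$ with $S\ne\emptyset$. It depends only on the predictor and the common marginal of $x$.

*(Statistical queries.)* Fix a query $g$. For good $u$, let
$$g_1(u)=\tfrac12\big(\mathbf E[g\mid u,b=1]-\mathbf E[g\mid u,b=-1]\big),$$
and let $g_1(u)=0$ otherwise. With $u$ uniform on the whole cube,
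$$\mathbf E_{\mathcal D_S}[g]-\mathbf E_{\mathcal D_{\rm null}}[g]=\frac{\mathbf E_u[g_1(u)\chi_S(u)]}{2\Pr[u\text{ is good}]}.$$
By Parseval's identity, the squares of these differences sum to at most 1. So at most $2^{m/2}$ sets $S$ have a difference larger than $2^{-m/4}$ in magnitude.

Suppose the learner makes at most $2^{m/4}$ queries of tolerance at least $2^{-m/4}$. Let the oracle return the null expectation whenever that answer is allowed. For each setting of the learner's coins, the runs on $\mathcal D_S$ and $\mathcal D_{\rm null}$ coincide for all but $2^{3m/4}$ sets $S$. For a random $S$, the same output is therefore an omnipredictor for both distributions with probability at least $0.8-o(1)$. This contradicts the separation.

*(General algorithms.)* Draw $A$ and $H$, convert LPN samples as in Section 6.1, and run the learner. Estimate $\mathsf T(\hat v_0)$ within $1/100$ from $O(m^2)$ fresh draws of $(x,\omega)$. Answer "planted" if the estimate exceeds $3/80$.

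The matrices are suitable with probability at least $0.98$, the learner succeeds with probability at least $0.9$, and the estimate is accurate with probability at least $0.99$. The events that $S$ is empty or that rejection sampling needs more than $T\cdot\mathrm{poly}(m)$ draws have probability $o(1)$. The answer is thus correct with probability at least $0.85$ in each case, and the running time is $T\cdot\mathrm{poly}(m)$. ∎

## References

- [AC09] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- [Bro76] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
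- [DGJ+10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
- [GHK+23] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GHR24] P. Gopalan, L. Hu, G. N. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- [GKR+22] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
- [GKSZ22] P. Gopalan, M. P. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.
- [GOR+24] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. COLT 2024.
- [HKRR18] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
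- [HTY26] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. 2026.
- [KKMS08] A. T. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [LRS25] J. Lu, A. Roth, M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. 2025.
- [MC26] The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
- [NRRX23] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
- [OKK25] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. 2025.
- [RS24] A. Roth, M. Shi. Forecasting for swap regret for all downstream agents. EC 2024.
- [ZKS+21] S. Zhao, M. P. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. NeurIPS 2021.
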